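# Minimax Rates and a Polynomial-Time Algorithm for Single Index Models at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard estimators of the index in a single index model (SIM) treat the unknown link as extra noise, so their error stops improving when the actual noise is small. We determine how accurately the index can be estimated in this regime. Let the index be $s$-sparse in $\mathbb R^p$, let $k=s\log(ep/s)$, and let $\sigma$ be the noise level. For Gaussian predictors, an unknown increasing bi-Lipschitz link and $n\gtrsim k$ observations, we prove that the minimax error is of order
$$\sigma\sqrt{k/n}+\sqrt{\sigma k}/n+k/n^2,$$
truncated at one. We also obtain the exact order, including logarithmic factors, for links of any Hölder smoothness $\beta\ge1$. The rate of linear regression is attainable if and only if $\sigma\gtrsim n^{-\beta}$. For bi-Lipschitz links it was previously known to be attainable, up to logarithmic factors, for $\sigma\gtrsim n^{-1/3}$. Our algorithm for small noise sorts the responses and solves a few convex programs. It adapts to $\sigma$ and $\beta$ and allows non-Gaussian predictors. Given a warm start and a monotone branch, it also applies to nonmonotone links.

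## 1 Introduction

A single index model (SIM) relates a response $Y\in\mathbb R$ to predictors $X\in\mathbb R^p$ through one linear feature. We study the model
$$Y=g(\theta^\top X)+\sigma\varepsilon,\tag{1}$$
where $g$ is an unknown increasing link and the error $\varepsilon$ is independent of $X$. The index $\theta$ is a unit vector with at most $s$ nonzero entries, and the dense case $s=p$ is included. The goal is to estimate $\theta$ from $n$ independent observations.

Write $k=s\log(ep/s)$. If $g$ is the identity, the optimal error is of order $\sigma\sqrt{k/n}$ (Raskutti et al., 2011), which vanishes with the noise. If $g$ is unknown and $X$ is Gaussian, linear methods still recover the direction of $\theta$ (Brillinger, 1983; Li and Duan, 1989), with error of order $(1+\sigma)\sqrt{k/n}$ (Plan and Vershynin, 2016; Plan et al., 2017). An unknown link therefore costs only a constant factor when $\sigma\gtrsim1$. These results do not determine its cost when $\sigma$ is small. Neither does the asymptotic theory of SIMs, which keeps $\sigma$ fixed (Ichimura, 1993; Hristache et al., 2001; Balabdaoui et al., 2019).

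The closest work is that of Pananjady and Foster (2021), who study this *high signal regime*. For Gaussian predictors, $s=p$ and bi-Lipschitz links, they alternate between estimating the inverse link and estimating the index. Their error is $(\sigma+n^{-1/3})\sqrt{p/n}$ up to logarithmic factors, where $n^{-1/3}$ comes from nonparametric estimation of the link. They also give separate upper and lower bounds for the exactly noiseless model. To our knowledge, the optimal rate for $\sigma\ll n^{-1/3}$ has remained open.

Other work suggests that more is possible. Slicing estimators can use finer slices when the noise is small (Lanteri et al., 2022). In fixed dimension, Nguyen et al. (2011) observe numerically that a vector can be reconstructed from the ordering of $n$ frame coefficients with squared error of order $n^{-4}$.

We settle the problem for every noise level, sparsity level and smoothness $\beta\ge1$. The rate has three regimes. For the upper bound, we cancel the link by taking divided differences over observations whose responses are unusually close. We call the method rank-based differencing (RankDiff). For the lower bound, we construct a random link that fluctuates at all scales below $1/n$, and we bound the information that each observation carries about its own index value.

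Section 2 defines the link class and the rate. Section 3 describes RankDiff, Section 4 states the results, and Section 5 discusses their limits. The upper bounds are proved in Appendix A and the lower bound in Appendix B.

## 2 Notation and Settings

### 2.1 Notations

The observations are $(x_i,y_i)$, $i\le n$, with errors $\varepsilon_i$. We write $U=\theta^\top X$, $u_i=\theta^\top x_i$ and $G=g^{-1}$. For $v\in\mathbb R^N$, let $\|v\|_N=\|v\|_2/\sqrt N$. For $\Delta\in\mathbb R^p$, let
$$\|\Delta\|_*=\|\Delta\|_2+\|\Delta\|_1/\sqrt s.$$
Mutual information is denoted by $I(\cdot\,;\cdot)$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change between occurrences. They depend only on the fixed parameters $\beta,L,K,q_{\max}$ introduced below, and never on $n,p,s,k$ or $\sigma$.

### 2.2 Link Class and Target Rate

Fix $\beta\ge1$ and $L>1$, and put $q=\lfloor\beta\rfloor$. The class $\mathcal G(\beta,L)$ consists of the functions $g:\mathbb R\to\mathbb R$ such that:

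- $|g(0)|\le L$, and $g(u)-g(v)\ge(u-v)/L$ for $u\ge v$;
- $g,g',\dots,g^{(q-1)}$ are $L$-Lipschitz;
- if $\beta>q$, then $g^{(q)}$ exists and $|g^{(q)}(u)-g^{(q)}(v)|\le L|u-v|^{\beta-q}$.

Thus $\mathcal G(1,L)$ is the class of increasing bi-Lipschitz links.

Let $H$ be the distribution function of a product of $q$ independent uniform variables on $[0,1]$:
$$H(t)=t\sum_{j=0}^{q-1}\frac{\log^j(1/t)}{j!}\quad(0<t\le1),\qquad H(t)=1\quad(t\ge1).$$
It is concave, and $H(t)\asymp t\log^{q-1}(e/t)$ on $(0,1]$. Consequently,
$$H(at)\le aH(t)\quad(a\ge1,\ t>0),\qquad H(at)\le C\sqrt a\,H(t)\quad(0<a,t\le1).\tag{2}$$

Set $M(\tau)=nH(n^\beta\tau)$. We will see that about $M(\tau)$ disjoint groups of observations allow the link to be cancelled with precision $\tau$. For $0<k\le n$, let $\tau_*\in(0,n^{-\beta}]$ solve $M(\tau_*)=k$, and define
$$R=(\sigma\vee\tau_*)\sqrt{\frac{k}{M(\sigma\vee\tau_*)}}.$$
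Explicitly,
$$R\asymp\begin{cases}
\sigma\sqrt{k/n},&\sigma\ge n^{-\beta},\\[6pt]
\left\{\dfrac{\sigma k}{n^{\beta+1}\log^{q-1}\{e/(\sigma n^\beta)\}}\right\}^{1/2},&\tau_*\le\sigma\le n^{-\beta},\\[12pt]
\tau_*\asymp\dfrac{k}{n^{\beta+1}\log^{q-1}(en/k)},&\sigma\le\tau_*.
\end{cases}\tag{3}$$
For $\beta=1$, this is the rate in the abstract.

## 3 Methodology

Model (1) implies
$$|\theta^\top x_i-G(y_i)|\le L\sigma|\varepsilon_i|.\tag{4}$$
Hence, if weights $w_i$ make $\sum_iw_iG(y_i)$ small, then $\sum_iw_ix_i$ is nearly orthogonal to $\theta$. Such weights can be found without knowing $G$.

Fix a window $J$ of response values, for example $J=[-1,1]$, and an integer order $m\ge1$. Sort the observations with $y_i\in J$ by their responses. Cut them into consecutive disjoint blocks of size $m+2$ and discard the remainder. For a block with responses $t_0<\dots<t_{m+1}$ and predictors $x_{(0)},\dots,x_{(m+1)}$, define
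$$d_j=\prod_{l\ne j}(t_j-t_l)^{-1},\qquad w=\frac{d}{\|d\|_2},\qquad v=\sum_{j=0}^{m+1}w_jx_{(j)}.\tag{5}$$
These are normalized divided-difference weights, so $\sum_jw_j=0$. We call $v$ the contrast of the block. Its score is
$$T=\{1+n(t_{m+1}-t_0)\}\prod_{j=1}^m n(t_j-t_0).\tag{6}$$
A small score guarantees accurate cancellation of the link. We keep the best blocks and look for a sparse vector nearly orthogonal to their contrasts.

**Algorithm 1: RankDiff**

*Input:* the data, $J$, $s$, $k$, an order $m$, a number of blocks $N$, and a constant $A$.

1. Let $a$ be the mean of the $x_i$ with $y_i$ in the top quarter of the interval $J$, minus the corresponding mean for the bottom quarter.
2. Let the rows of $V\in\mathbb R^{N\times p}$ be the contrasts of the $N$ blocks with the smallest scores.
3. Compute
$$\hat b\in\arg\min_{b:\,a^\top b=1}\ \Big\{\|Vb\|_N+A\sqrt{\frac{k}{sN}}\,\|b\|_1\Big\}.\tag{7}$$

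*Output:* $\hat\theta_{m,N}=\hat b/\|\hat b\|_2$ and the residual $\hat e_{m,N}=\|V\hat b\|_N$.

A larger $N$ averages out more noise but admits worse blocks. The best choice depends on $\sigma$ and $\beta$, so we select it from the data.

**Algorithm 2: Adaptive RankDiff**

*Input:* the data, $J$, $s$, $k$, a maximum order $q_{\max}$, and constants $A,A_0$.

1. Put $N_0=\lceil A_0k\rceil$. Run Algorithm 1 for every $m\le q_{\max}$ and every $N\in\{N_0,2N_0,4N_0,\dots\}$ not exceeding the number of blocks of order $m$.
2. Choose $(m,N)$ to minimize $\hat e_{m,N}^2/N$.

*Output:* the corresponding $\hat\theta_{m,N}$.

If a step cannot be carried out, for instance because there are too few blocks, either algorithm returns an arbitrary unit vector.

**Remark 1.** Comparing predictors that have similar responses is the principle of sliced inverse regression (Li, 1991; Hsing and Carroll, 1992) and contour regression (Li et al., 2005). Differencing is a classical way to remove a nuisance function (Yatchew, 1997; Wang et al., 2011). Unusually close pairs in a random design are known to help in variance estimation (Shen et al., 2020). Problem (7) is a constrained square-root LASSO (Belloni et al., 2011), with a penalty of the order used by Bellec et al. (2018). The rate (3) comes from combining these tools with the selection of blocks by (6).

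## 4 Theory

Theorems 1 and 2 bound the error of the two algorithms, and Theorem 3 gives the matching lower bound. The upper bounds use the following conditions, in which $K\ge1$ is a constant.

**(C1)** $g\in\mathcal G(\beta,L)$ with $q\le q_{\max}$, and $\theta$ is an $s$-sparse unit vector.

**(C2)** $\varepsilon$ is independent of $X$, and $\mathbb E\exp(\varepsilon^2/4)\le2$.

The error need not be symmetric or have a density.

**(C3)** $J$ is an interval with length in $[1/K,K]$. The variable $U$ has a density that is at most $K$ everywhere and at least $1/K$ within distance one of $G(J)$.

**(C4)** Let $\mu(u)=\mathbb E(X\mid U=u)$ and $Z=X-\mu(U)$. For every $u$,
$$\mathbb E(e^{v^\top Z}\mid U=u)\le e^{K\|v\|_2^2}\ \text{ for all }v,\qquad \operatorname{Var}(v^\top Z\mid U=u)\ge\|v\|_2^2/K\ \text{ for }v\perp\theta.$$

**(C5)** $\mu(u)=u\mu_0+\nu(u)$, where $\|\mu_0\|_2\le K$ and $\nu$ is $\eta$-Lipschitz in the Euclidean norm, with $\eta\le K$ and $\eta\sigma\le K\sqrt{k/n}$.

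For $J=[-1,1]$, Conditions (C3)–(C5) hold with $\eta=0$ for centered Gaussian predictors whose unknown covariance has eigenvalues bounded above and below. The case $\eta=0$ is the linearity condition of Li (1991). When $\sigma\le\sqrt{k/n}$, Condition (C5) asks only that $\mu$ be Lipschitz, so linearity is not needed at low noise.

**(C6)** $k\ge s\log(ep/s)$, $n\ge C_1k$ and $0\le\sigma\le\sigma_0$.

We fix in turn a small $\sigma_0$, a large $A$ and a large $A_0$, depending only on $L,K,q_{\max}$, and then a large constant $C_1$. Taking $k$ above $s\log(ep/s)$ raises the confidence level in the next two theorems.

**Theorem 1.** *Assume (C1)–(C6). There is a deterministic $N_*\in\{N_0,2N_0,\dots\}$, depending only on $n,k,\sigma$ and the fixed parameters, such that*
$$\mathbb P\big(\|\hat\theta_{q,N_*}-\theta\|_2\le CR\big)\ge1-e^{-k}.$$

The selection rule of Algorithm 2 achieves the same bound without knowing $\sigma$ or $\beta$.

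**Theorem 2.** *Assume (C1)–(C6) and $k\ge\log\log n$. With probability at least $1-e^{-k}$, the output of Algorithm 2 satisfies $\|\hat\theta-\theta\|_2\le CR$.*

**Remark 2.** Apart from sorting and forming contrasts, Algorithm 2 solves at most $q_{\max}\log_2n$ second-order cone programs. Both theorems remain valid if these programs are solved to additive accuracy $n^{-q_{\max}-4}$; see Appendix A.3. The running time is therefore polynomial in $n$ and $p$.

No estimator improves on this rate, even with unlimited computation and knowledge of $\sigma$ and $\beta$.

**Theorem 3.** *Let $X\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$, $2\le s\le p$ and $k=s\log(ep/s)\le n$. For every $\sigma\ge0$,*
$$\inf_{\hat\theta}\ \sup_{\theta,g}\ \mathbb P\big(\|\hat\theta-\theta\|_2\ge c\,(R\wedge1)\big)\ge\frac13,$$
*where the supremum is over $s$-sparse unit vectors $\theta$ and $g\in\mathcal G(\beta,L)$.*

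**Corollary 1.** *In the setting of Theorem 3, suppose $n\ge C_1k$. For every $\sigma\ge0$, the smallest error that an estimator can guarantee with probability $3/4$, uniformly over $\theta$ and $g$, is of order $R\wedge1$.*

**Remark 3.** The rate $\sigma\sqrt{k/n}$ is thus attainable exactly when $\sigma\gtrsim n^{-\beta}$. For $\beta=1$, $s=p$ and $\sigma=1/n$, the optimal error is $\sqrt p\,n^{-3/2}$, whereas the bound of Pananjady and Foster (2021) is $\sqrt p\,n^{-5/6}$ up to logarithmic factors. In the middle regime, the error scales as $\sqrt\sigma$, up to a logarithm when $\beta\ge2$. In the last regime it is close to linear in $k$ and stays positive at $\sigma=0$.

RankDiff uses only the observations whose responses lie in $J$. It therefore extends to links with a single well-behaved branch. Isolating a branch with a preliminary estimate follows the idea of the labeling oracle of Pananjady and Foster (2021).

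**Corollary 2.** *Let $X\sim N(0,I_p)$ and assume the conditions of Theorem 2 for a link $g$. Suppose the data are instead generated by a measurable link that agrees with $g$ on a known interval $\mathcal I$ and is arbitrary elsewhere, where $\operatorname{dist}(G(J),\mathcal I^c)\ge3/K$. Let $\theta_0$ be independent of the data, with $\|\theta_0-\theta\|_2+\sigma\le c/\sqrt{\log n}$. Discard the observations with $\operatorname{dist}(\theta_0^\top x_i,\mathcal I^c)\le1/K$, and run Algorithm 2 with $n$ unchanged in (6). Then $\|\hat\theta-\theta\|_2\le CR$ with probability at least $1-e^{-k}-1/n$.*

## 5 Conclusion and Discussion

We have determined the minimax rate for the index of a monotone SIM jointly in the sample size, dimension, sparsity and noise level, for every smoothness $\beta\ge1$. The rate is attainable in polynomial time. Below the noise level $n^{-\beta}$, it is governed by the number of tight clusters among the index values.

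Some questions remain. Our algorithms take $s$ as an input, and their constants depend on bounds for $L$ and $K$. We have neither optimized these constants nor studied the algorithms numerically. We do not know whether the condition $k\ge\log\log n$ is necessary for adaptation. For predictors far from the linearity condition, our bounds cover only $\sigma\lesssim\sqrt{k/n}$. Finally, it would be useful to find the corresponding rates for multi-index models, where tight clusters are much rarer.

## Appendix A: Proofs of the Upper Bounds

### A.1 Blocks with small scores

The density $f$ of $g(U)$ is at most $KL$ everywhere and at least $1/(KL)$ within distance $1/L$ of $J$. Condition (C2) gives $\mathbb P(|\varepsilon|\le3)\ge1/2$. Taking $\sigma_0\le1/(3L)$, we obtain
$$f_Y(y)=\mathbb Ef(y-\sigma\varepsilon)\ge\frac1{2KL},\qquad y\in J.\tag{8}$$
Since $Y$ has a density, the responses are almost surely distinct.

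**Lemma 1.** *Every block of order $m=q$ satisfies $|\sum_jw_jG(t_j)|\le Cn^{-\beta}T$.*

*Proof.* The function $G^{(q-1)}$ is Lipschitz. Its derivative is, almost everywhere, a fixed polynomial in $1/g',g'',\dots,g^{(q)}$ evaluated at $G$. Hence the essential oscillation of $G^{(q)}$ on an interval of length $D=t_{q+1}-t_0$ is at most $CD^{\beta-q}$.

A divided difference of order $q$ is a weighted average of $G^{(q)}/q!$ over the interval spanned by its nodes. Therefore
$$\Big|\sum_jd_jG(t_j)\Big|=\frac{\big|G[t_1,\dots,t_{q+1}]-G[t_0,\dots,t_q]\big|}{D}\le CD^{\beta-q-1}.$$
Divide by $\|d\|_2\ge|d_0|=\{D\prod_{j=1}^q(t_j-t_0)\}^{-1}$, and use $(nD)^{\beta-q}\le1+nD$. ∎

**Lemma 2.** *There is $c_1>0$ such that, for each $t\in(0,1]$, with probability at least $1-3e^{-cnH(t)}$, at least $c_1nH(t)$ blocks of order $q$ have $T\le Ct$.*

*Proof.* By (8), the number $n_J$ of responses in $J$ is at least $cn$, except with probability $e^{-cn}$. Condition on $n_J$. These responses are then independent, with a distribution function $F$ whose density is at least $c$ on $J$.

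The values of $F$ at the order statistics can be represented as
$$\frac{E_1+\dots+E_i}{E_1+\dots+E_{n_J+1}},$$
where the $E_i$ are independent standard exponentials. The denominator is at least $n_J/2$, except with probability $e^{-cn}$. On that event each block satisfies $n(t_j-t_0)\le C\Gamma_j$, where $\Gamma_1<\dots<\Gamma_{q+1}$ are partial sums of exponentials. Different blocks use disjoint sets of exponentials.

The joint density of the $\Gamma_j$ is $e^{-\gamma_{q+1}}$ on $\{0<\gamma_1<\dots<\gamma_{q+1}\}$. Hence
$$\mathbb P\Big(\Gamma_q\le1\le\Gamma_{q+1}\le2,\ \prod_{j\le q}\Gamma_j\le t\Big)\ge\frac{e^{-2}H(t)}{q!}.$$
A block with this property has $T\le Ct$. There are at least $cn$ blocks, so the binomial lower-tail bound completes the proof. ∎

### A.2 The convex program

For a given pair $(m,N)$, put $\bar e=\|V\theta\|_N$ and $\omega=\sqrt{k/N}$. Also put $\kappa=a^\top\theta$, which does not depend on $(m,N)$.

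**Lemma 3.** *Fix $m\le q_{\max}$ and $N\ge N_0$. Outside an event of probability $e^{-2k}/(8q_{\max})$, the following holds whenever there are at least $N$ blocks. We have $\kappa>0$, the errors in the retained blocks satisfy $\sum\varepsilon_i^2\le CN$, and*
$$\|\hat\theta_{m,N}-\theta\|_2\le C\omega\bar e,\qquad \frac{\bar e}{2\kappa}\le\hat e_{m,N}\le\frac{3\bar e}{2\kappa}.$$

*Proof.* The constants in this proof depend only on $L,K,q_{\max}$, and we display any dependence on $A$.

*Step 1: the errors.* Given $Y=y\in J$, the law of $\varepsilon$ has density $f(y-\sigma\varepsilon)/f_Y(y)\le C$ with respect to its unconditional law. Thus $\mathbb E(e^{\varepsilon^2/4}\mid Y=y)\le C$. Let $S$ be a set of observations in the window, chosen using only the responses. The errors are independent given the responses, so Markov's inequality gives
$$\mathbb P\Big(\sum_{i\in S}\varepsilon_i^2>C|S|\ \Big|\ y_1,\dots,y_n\Big)\le e^{-|S|}.$$

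By (8), the top and bottom quarters of $J$ each contain at least $cn$ responses, except with probability $2e^{-cn}$. Apply the last display to these two sets and to the union of the retained blocks. The total failure probability is at most $4e^{-cn}+e^{-N}$.

On the remaining event, (4) gives $|J|/(2L)-C\sigma\le\kappa\le C$. Hence $c\le\kappa\le C$ when $\sigma_0$ is small. Let $\delta_\ell$ be the diameter of the index values $u_i$ in retained block $\ell$. The response ranges of the blocks are disjoint subintervals of $J$, so their squared lengths sum to at most $K^2$. Using (4) again,
$$\frac1N\sum_{\ell=1}^N\delta_\ell^2\le C\delta^2,\qquad\text{where }\delta=\sigma+N^{-1/2}.\tag{9}$$
Since $N\le n$ and $k\ge1$, Condition (C5) gives $\eta\delta\le2K\omega$.

Substitute $x_i=u_i\mu_0+\nu(u_i)+Z_i$ into the contrasts and into $a$. This gives the corresponding decompositions
$$v_\ell=e_\ell\mu_0+\nu_\ell+z_\ell,\qquad a=\kappa\mu_0+\nu_0+z_0,$$
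where $e_\ell=\theta^\top v_\ell$. The weights in a block sum to zero, so
$$|e_\ell|\le C\delta_\ell,\qquad\|\nu_\ell\|_2\le C\eta\delta_\ell.$$
Similarly, $\|\nu_0\|_2\le C\eta$. All of $z_0,\dots,z_N$ are orthogonal to $\theta$.

*Step 2: concentration.* Condition on $\mathcal F=\sigma(u_i,\varepsilon_i:i\le n)$. This fixes the blocks, their weights and the $e_\ell$. By (C4), the vectors $z_1,\dots,z_N$ are then independent, centered and subgaussian, each with covariance at least $1/K$ on $\theta^\perp$. The vector $z_0$ is subgaussian with variance proxy $C/n$.

Take a $1/4$-net of the unit sphere on each support of size $s$. Together these nets have at most $e^{Ck}$ points. Apply the subgaussian tail bound at each point, and Bernstein's inequality at each pair of points. This bounds the linear and bilinear forms below on $s$-sparse unit vectors. By sorting its coordinates into groups of $s$, any $\Delta$ can be written as a sum of $s$-sparse vectors whose Euclidean norms sum to at most $\|\Delta\|_*$. Hence, outside an event of probability $e^{-2k}/(16q_{\max})$, for all $\Delta$,
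$$|z_0^\top\Delta|\le C\omega\|\Delta\|_*,\qquad\Big|\frac1N\sum_\ell e_\ell z_\ell^\top\Delta\Big|\le C\omega\bar e\|\Delta\|_*,\tag{10}$$
$$\frac1N\sum_\ell(z_\ell^\top\Delta)^2\ge\frac{\|\Delta_\perp\|_2^2}{K}-C\omega\|\Delta\|_*^2,\tag{11}$$
where $\Delta_\perp$ is the projection of $\Delta$ on $\theta^\perp$. For large $A_0$ and $C_1$, the failure probabilities in Steps 1 and 2 add to at most $e^{-2k}/(8q_{\max})$. The rest of the proof is deterministic.

*Step 3: a cone condition.* The vector $b^*=\theta/\kappa$ is feasible in (7). Put $\Delta=\hat b-b^*$, $e^*=\bar e/\kappa$ and $\hat e=\hat e_{m,N}$. Since $a^\top\Delta=0$, we have $|\mu_0^\top\Delta|\le C(\eta+\omega)\|\Delta\|_*$. By (9), (10) and $\bar e\le C\delta$,
$$\frac{|(V\theta)^\top V\Delta|}{N}\le C\bar e\{\delta(\eta+\omega)+\eta\delta+\omega\}\|\Delta\|_*\le C_2\omega\bar e\|\Delta\|_*.\tag{12}$$

Choose $A\ge2C_2$. Then
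$$-\frac{A\omega}{2}\|\Delta\|_*\le\hat e-e^*\le A\omega\Big(2\|\Delta\|_2-\frac{\|\Delta\|_1}{\sqrt s}\Big).\tag{13}$$
The left inequality follows from (12) by projecting $V\hat b$ on $V\theta$, and it is trivial if $\bar e=0$. The right inequality follows from the optimality of $\hat b$ and the sparsity of $b^*$. Consequently,
$$\|\Delta\|_*\le6\|\Delta\|_2,\qquad|\hat e-e^*|\le3A\omega\|\Delta\|_2.\tag{14}$$

*Step 4: curvature.* Write $\Delta=t\theta+\Delta_\perp$. The identity $a^\top\Delta=0$ becomes
$$t\kappa=-(\kappa\mu_0+\nu_0)^\top\Delta_\perp-z_0^\top\Delta.$$
Thus $|t|\le C\|\Delta_\perp\|_2+C\omega\|\Delta\|_2$. Since $\omega\le A_0^{-1/2}$, a large $A_0$ gives $\|\Delta\|_2\le C\|\Delta_\perp\|_2$. By (9), (11) and (14),
$$\|V\Delta\|_N\ge(c-C\delta)\|\Delta\|_2\ge\frac c2\|\Delta\|_2,$$
provided $\sigma_0$ is small and $A_0$ is large.

On the other hand, (12) and (14) give
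$$\|V\Delta\|_N^2=\hat e^2-(e^*)^2-\frac2N(Vb^*)^\top V\Delta\le12A\omega e^*\|\Delta\|_2+9A^2\omega^2\|\Delta\|_2^2.$$
For $A_0$ large relative to $A^2$, the last term can be absorbed, and so $\|\Delta\|_2\le CA\omega e^*$. Then (14) gives $|\hat e-e^*|\le CA^2\omega^2e^*\le e^*/2$. Finally,
$$\|\hat\theta_{m,N}-\theta\|_2\le\frac{2\|\Delta\|_2}{\|b^*\|_2}\le CA\omega\bar e.\qquad∎$$

### A.3 Proofs of the theorems and corollaries

*Proof of Theorem 1.* Let $\rho=\sigma\vee\tau_*$ and $t=1\wedge C_3n^\beta\rho$, where $C_3\ge1$. If $t<1$, then (2) gives $nH(t)\ge c\sqrt{C_3}\,k$. If $t=1$, then $nH(t)=n\ge C_1k$. For large $C_3$ and $C_1$, it follows that $c_1nH(t)\ge N_0$ and that Lemma 2 fails with probability at most $e^{-k}/2$.

Let $N_*$ be the largest number of the form $2^jN_0$ not exceeding $c_1nH(t)$. Then $N_*\ge cM(\rho)$. On the events of Lemmas 2 and 3, every retained block has $T\le Ct$. Lemma 1 and (4) give
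$$\bar e\le Cn^{-\beta}t+C\sigma\le C\rho.$$
Hence
$$\bar e\sqrt{k/N_*}\le CR,\tag{15}$$
and Lemma 3 yields the result. ∎

*Proof of Theorem 2.* There are at most $q_{\max}\log_2n\le2q_{\max}e^k$ possible pairs $(m,N)$. Lemma 3 therefore holds for all of them, except with probability $e^{-k}/4$. On the event of Lemma 2 used above, $(q,N_*)$ is a candidate.

The factor $\kappa$ is common to all candidates. By the bounds on $\hat e_{m,N}$, the value of $\bar e/\sqrt N$ at the selected pair is at most three times its value at $(q,N_*)$. Lemma 3 and (15) complete the proof. ∎

*Proof of the claim in Remark 2.* Suppose $\hat b$ is feasible and within $\iota=n^{-q_{\max}-4}$ of the optimal value. This adds $\iota$ to the right side of (13). If $\iota\le A\omega\|\Delta\|_2$, Steps 3 and 4 hold with different numerical constants. Otherwise $\|\Delta\|_2\le\iota/(A\omega)$, and the modified (13) gives $|\hat e-e^*|\le4\iota$.

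In either theorem, the error bound therefore increases by at most $C\iota\sqrt n$. By (2), $R\ge\tau_*\ge cn^{-q_{\max}-3}$, so this term is absorbed. ∎

*Proof of Corollary 1.* The lower bound is Theorem 3. For $\sigma\le\sigma_0$, use Theorem 1 with $J=[-1,1]$ and note that $k\ge2$.

For $\sigma>\sigma_0$, we use the thresholding estimator of Plan et al. (2017). We always have $R\ge\sigma\sqrt{k/n}$. We may assume that the latter is below a small constant, since any unit vector has error at most two. Write
$$\frac1n\sum_iy_ix_i=\bar\kappa\theta+\bar z,\qquad\bar z\perp\theta.$$
Here $\mathbb E\bar\kappa=\mathbb E\{Ug(U)\}\ge1/L$ and $\operatorname{Var}\bar\kappa\le C\sigma^2/n$. Given $\mathcal F$, the vector $\bar z$ is centered Gaussian with covariance at most $n^{-2}\sum_iy_i^2\,I_p$, and $\mathbb EY^2\le C\sigma^2$.

With probability at least $3/4$, therefore, $\bar\kappa\ge1/(2L)$ and every set of at most $2s$ coordinates of $\bar z$ has Euclidean norm at most $C\sigma\sqrt{k/n}$. Keeping the $s$ coordinates of $n^{-1}\sum_i y_ix_i$ of largest magnitude and normalizing gives error at most $C\sigma\sqrt{k/n}$. ∎

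*Proof of Corollary 2.* With probability at least $1-1/n$, we have $|(\theta_0-\theta)^\top x_i|<1/K$ and $L\sigma|\varepsilon_i|<1/K$ for all $i$. Put $\tilde y_i=g(u_i)+\sigma\varepsilon_i$.

If observation $i$ is not discarded, then $u_i\in\mathcal I$, so $y_i=\tilde y_i$. Conversely, if $\tilde y_i\in J$, then (4) gives $\operatorname{dist}(u_i,\mathcal I^c)>2/K$, so observation $i$ is not discarded. The algorithm thus sees exactly the observations in $J$ that it would see under the link $g$. Apply Theorem 2. ∎

## Appendix B: Proof of the Lower Bound

### B.1 A random link

Fix $\gamma=(\beta+q+1)/2$, so that $\beta<\gamma<q+1$. Let $\chi$ be a smooth function supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. For integers $j\ge0$, $l\in\mathbb Z$ and $0\le d\le q$, define
$$\psi_{jld}(x)=n^{-\beta}2^{-j\gamma}\chi(t)t^d,\qquad t=2^jnx-l.$$
Let the $\xi_{jld}$ be independent with density $f_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This density vanishes at the endpoints and has Fisher information $\pi^2$. Put
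$$g(x)=x+c_0\sum_{j,l,d}\xi_{jld}\psi_{jld}(x).\tag{16}$$

At any point, at most $2(q+1)$ terms of level $j$ are nonzero. For $i\le q+1$, the $i$th derivative of the level-$j$ sum is therefore bounded by $Cn^{-\beta}2^{-j\gamma}(2^jn)^i$. For $i\le q$, this is at most $C2^{-j(\gamma-\beta)}$. Interpolating between $i=q$ and $i=q+1$ gives the same bound for the $(\beta-q)$-Hölder seminorm of the $q$th derivative. These bounds are summable in $j$. For small $c_0$, every realization of (16) is thus continuously differentiable and belongs to $\mathcal G(\beta,L)$.

Let $v_1,\dots,v_n$ be distinct real numbers and fix $i$. Let $D_j$ be the distance from $v_i$ to its $j$th nearest neighbor, with $D_j=\infty$ if there is none. Set
$$\zeta_j=1\wedge nD_j,\qquad\tau_i=n^{-\beta}\,\zeta_1\cdots\zeta_q\,\zeta_{q+1}^{\gamma-q}.$$
The next lemma shows that $g(v_i)$ can be moved by about $\tau_i$ while all the other values stay fixed.

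**Lemma 4.** *There are $j,l$ and coefficients $|\alpha_d|\le2^q$ such that $\phi=\sum_d\alpha_d\psi_{jld}$ satisfies*
$$\phi(v_{i'})=0\ \ (i'\ne i),\qquad|\phi(v_i)|\ge c\tau_i,\qquad|\phi'(v_i)|\le C.$$

*Proof.* Choose $j$ with $\zeta_{q+1}/4<2^{-j}\le\zeta_{q+1}/2$. Write $t_{i'}=2^jnv_{i'}-l$, where $l$ is chosen so that $|t_i|\le1/2$. Let $S=\{i'\ne i:|t_{i'}|<1\}$. For $i'\in S$,
$$n|v_{i'}-v_i|<\tfrac32\,2^{-j}<\zeta_{q+1}.$$
So $S$ is a subset of the $q$ nearest neighbors of $v_i$.

Let the $\alpha_d$ be the coefficients of the polynomial $P(t)=\prod_{i'\in S}(t-t_{i'})$. Then $\phi$ vanishes at all the other points. Since $2^j\ge1/\zeta_{q+1}$ and $\zeta_h/\zeta_{q+1}\le1$ for $h\le q$,
$$|P(t_i)|\ge\prod_{h=1}^q\frac{\zeta_h}{\zeta_{q+1}}.$$
This gives $|\phi(v_i)|\ge4^{-\gamma}\tau_i$. Finally, $|\phi'|\le Cn^{1-\beta}2^{-j(\gamma-1)}\le C$. ∎

**Lemma 5.** *If the $v_i$ are independent standard normal variables, then for every $\rho>0$,*
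$$\sum_i\mathbb E\frac1{(\tau_i\vee\rho)^2}\le\frac{CM(\rho)}{\rho^2}.\tag{17}$$
*If moreover $\rho\le n^{-\beta}$, then*
$$\sum_i\mathbb E\log\Big(1+\frac{\rho^2}{\tau_i^2}\Big)\le CM(\rho).\tag{18}$$

*Proof.* We first show that $\mathbb P(n^\beta\tau_i\le t)\le CH(t)$. It suffices to take $t<1$. Given $v_i$, the variables $n|v_{i'}-v_i|$ are independent with densities at most $1/n$.

Suppose that exactly $h$ of $\zeta_1,\dots,\zeta_{q+1}$ are below one; the event in question forces $h\ge1$. Take a union bound over the at most $n^h$ ordered choices of the corresponding neighbors. For $h\le q$, the contribution is at most
$$\operatorname{vol}\{x\in[0,1]^h:x_1\cdots x_h\le t\}\le H(t).$$
For $h=q+1$, by (2) it is at most
$$\int_0^1H(tx^{q-\gamma})\,dx\le\frac{H(t)}{q+1-\gamma}.$$
This proves the tail bound. Together with (2), it gives, for integers $j\ge0$,
$$n\,\mathbb P(\tau_i\le2^j\rho)\le C2^jM(\rho),\qquad n\,\mathbb P(\tau_i\le2^{-j}\rho)\le C2^{-j/2}M(\rho),$$
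where the second inequality requires $\rho\le n^{-\beta}$.

Now split each expectation into dyadic ranges of $\tau_i/\rho$. The ranges above one contribute a multiple of $\sum_j4^{-j}2^j$ to both bounds. The event $\tau_i\le\rho$ contributes at most $CM(\rho)/\rho^2$ to (17), and at most $CM(\rho)\sum_j(j+1)2^{-j/2}$ to (18). ∎

### B.2 Information bounds

For $\rho>0$, let $p_\rho(y\mid v)$ be the density of the vector $(g(v_i)+\rho\varepsilon_i)_{i\le n}$, where $g$ is drawn from (16) and the errors are standard normal.

**Lemma 6.** *For distinct $v_1,\dots,v_n$ and $y\sim p_\rho(\cdot\mid v)$,*
$$\mathbb E(\partial_{y_i}\log p_\rho)^2\le\frac C{\tau_i^2},\qquad\mathbb E(\partial_{v_i}\log p_\rho)^2\le\frac C{(\tau_i\vee\rho)^2}.$$

*Proof.* Write $p_\rho=\mathbb E_\xi\Lambda$, where $\Lambda$ is the Gaussian likelihood given $g$. Its first derivatives are bounded, so we may differentiate under the expectation.

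Take $\phi$ from Lemma 4, and define
$$\mathcal D=\sum_d\alpha_d\frac{\partial}{\partial\xi_{jld}},\qquad\mathcal S=\sum_d\alpha_d\frac{f_0'}{f_0}(\xi_{jld}).$$
Then $\mathbb E\mathcal S^2\le C$. Integration by parts gives $\mathbb E_\xi\mathcal DF=-\mathbb E_\xi(F\mathcal S)$ for $F=\Lambda$ and for $F=g'(v_i)\Lambda$. Because $\phi$ vanishes at the other points,
$$\mathcal D\Lambda=-c_0\phi(v_i)\,\partial_{y_i}\Lambda.$$
We also have $\partial_{v_i}\Lambda=-g'(v_i)\partial_{y_i}\Lambda$ and $\mathcal Dg'(v_i)=c_0\phi'(v_i)$. It follows that
$$\partial_{y_i}\log p_\rho=\frac{\mathbb E(\mathcal S\mid y)}{c_0\phi(v_i)},\qquad\partial_{v_i}\log p_\rho=-\frac{\mathbb E\{g'(v_i)\mathcal S+c_0\phi'(v_i)\mid y\}}{c_0\phi(v_i)}.$$
By Jensen's inequality and Lemma 4, both second moments are at most $C/\tau_i^2$.

Direct differentiation also gives $\partial_{v_i}\log p_\rho=\mathbb E\{g'(v_i)\varepsilon_i\mid y\}/\rho$, whose second moment is at most $L^2/\rho^2$. ∎

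We use the following form of an inequality of Efroimovich (1979). Let $W\sim N(0,I_n)$, and let $O$ have a positive conditional density $p(o\mid w)$ that is continuously differentiable in $w$ and has mean-zero scores. Then
$$I(W;O)\le\frac12\sum_i\log\big\{1+\mathbb E(\partial_{w_i}\log p)^2\big\}.\tag{19}$$

For completeness, we recall the argument. Stam's inequality (Stam, 1959) says that a density on $\mathbb R$ with Fisher information $\mathcal J$ has differential entropy at least $\frac12\log(2\pi e/\mathcal J)$. The conditional density of $W_i$ given $(O,W_{-i})$ has expected Fisher information $1+\mathbb E(\partial_{w_i}\log p)^2$. The entropy of $W$ given $O$ is at least the sum over $i$ of the entropies of $W_i$ given $(O,W_{-i})$. Jensen's inequality now gives (19).

### B.3 Proof of Theorem 3

*Step 1: the prior.* By the sparse Varshamov–Gilbert construction, there is a set $\mathcal H$ of $(s-1)$-sparse unit vectors in $\mathbb R^{p-1}$, pairwise at distance at least $1/2$, with $|\mathcal H|\ge2$ and $\log|\mathcal H|\ge ck$. For $r\in(0,1/2]$ to be chosen, let
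$$\theta=(\sqrt{1-r^2},\,rh),$$
where $h$ is uniform on $\mathcal H$. Draw $g$ independently from (16).

Let $\mathbf X$ be the design matrix, $Q$ its first column, and $W=\mathbf X(0,h^\top)^\top$. Then $Q$ and $W$ are independent $N(0,I_n)$ vectors. The vector of index values
$$v=\sqrt{1-r^2}\,Q+rW$$
has independent standard normal entries.

Write $Y^\sigma$ for the response vector at noise level $\sigma$. It depends on $(\theta,\mathbf X)$ only through $(Q,W)$. Therefore
$$I(\theta;\mathbf X,Y^\sigma)=I(\theta;Y^\sigma\mid\mathbf X)\le I(\theta,\mathbf X;Y^\sigma\mid Q)=I(W;Y^\sigma\mid Q).\tag{20}$$

*Step 2: a bound at noise level $\rho$.* Apply (19) conditionally on $Q$, and use $\log(1+x)\le x$. Lemma 6 and (17) give, for every $\rho>0$,
$$I(W;Y^\rho\mid Q)\le\frac{Cr^2M(\rho)}{\rho^2}.\tag{21}$$

*Step 3: passing to smaller noise.* The bound (21) diverges as $\rho\to0$. To handle $0<\sigma<\rho\le n^{-\beta}$, write
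$$Y^\rho=Y^\sigma+\sqrt{\rho^2-\sigma^2}\,\varepsilon',$$
where $\varepsilon'\sim N(0,I_n)$ is independent of everything else. Since $Y^\sigma$ is a function of $(Y^\rho,\varepsilon')$,
$$\begin{aligned}
I(W;Y^\sigma\mid Q)&\le I(W;Y^\rho\mid Q)+I(W;\varepsilon'\mid Y^\rho,Q)\\
&\le I(W;Y^\rho\mid Q)+I(\varepsilon';Y^\rho\mid Q,W).
\end{aligned}$$
The second line uses the chain rule and the independence of $\varepsilon'$ from $(Q,W)$.

Given $(Q,W,\varepsilon')$, the density of $Y^\rho$ is $p_\sigma(y-\sqrt{\rho^2-\sigma^2}\,\varepsilon'\mid v)$. By Lemma 6, its Fisher information for $\varepsilon_i'$ is at most $C\rho^2/\tau_i^2$. Apply (19) conditionally on $(Q,W)$, and then (18):
$$I(\varepsilon';Y^\rho\mid Q,W)\le\frac12\sum_i\mathbb E\log\Big(1+\frac{C\rho^2}{\tau_i^2}\Big)\le CM(\rho).\tag{22}$$

*Step 4: choice of parameters.* For a small constant $\lambda\in(0,1/2]$, set
$$\rho=\sigma\vee\lambda\tau_*,\qquad r=\lambda\Big\{1\wedge\rho\sqrt{k/M(\rho)}\Big\}.$$
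Since $\lambda(\sigma\vee\tau_*)\le\rho\le\sigma\vee\tau_*$, we have $r\ge\lambda^2(R\wedge1)$.

The right side of (21) is at most $C\lambda^2k$. The term (22) is needed only when $\sigma<\rho=\lambda\tau_*$. In that case $\rho\le n^{-\beta}$, and (2) gives $M(\rho)\le C\sqrt\lambda\,k$. For small $\lambda$, (20) therefore yields
$$I(\theta;\mathbf X,Y^\sigma)\le C(\lambda^2+\sqrt\lambda)k\le\frac{\log|\mathcal H|}{20}\tag{23}$$
for every $\sigma>0$.

The prior does not depend on $\sigma$ once $\sigma<\lambda\tau_*$, and $Y^\sigma\to Y^0$ almost surely as $\sigma\to0$. By lower semicontinuity of mutual information, (23) also holds at $\sigma=0$.

*Step 5: testing.* Suppose some rule identified $h$ with probability at least $2/3$. By Fano's inequality, the mutual information would be at least the Kullback–Leibler divergence between the Bernoulli laws with means $2/3$ and $1/|\mathcal H|$. This divergence exceeds $(\log|\mathcal H|)/20$ for every $|\mathcal H|\ge2$, which contradicts (23).

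An estimator with error below $r/4$ identifies $h$. Hence every estimator has error at least $r/4\ge c(R\wedge1)$ with probability at least $1/3$ under the prior. The prior is supported on the parameter class, so the theorem follows. ∎
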